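# Batch Losses for Prediction Interval Estimation: The Sharp Width Cost of Exact Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tube loss of Anand, Bandyopadhyay and Chandra is designed to give prediction intervals of coverage $1-\alpha$ by minimizing a single risk, but it has no guarantee on their width. This paper determines the best such guarantee for losses that see $k$ responses at a time. The setting is population risk minimization, without auxiliary parameters, over arbitrary model classes closed under widening, with a continuous conditional response distribution.

For $0<\beta<\alpha$, let $M_f(\beta)$ and $M_f(0)$ be the mean widths of a model $f$ once it is adjusted to coverage $1-\beta$ and to full coverage. We construct a piecewise linear loss whose minimizers have coverage exactly $1-\alpha$ and mean width at most $(1-\varepsilon_k)M_f(\beta)+\varepsilon_kM_f(0)$, for every $f$ in the class. The constant $\varepsilon_k$ is given by a Chebyshev polynomial and decays exponentially in $k$. No loss with $k$ responses and exact coverage has a smaller constant, even if it is nonconvex or discontinuous.

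The same lower bound holds for continuous losses of the prediction errors whose miscoverage need only lie in $(\beta,\alpha]$. We also show that no loss with finitely many responses and exact coverage is always within a constant factor of the optimal width. Against models with exponential tails, the best guaranteed excess width has order $k^{-2}$.

## 1 Introduction

In a regression problem, a prediction interval (PI) replaces the point prediction of a response $y$ by a range $[\mu_1(\boldsymbol x),\mu_2(\boldsymbol x)]$ that depends on the input $\boldsymbol x$. Consider a grid operator who buys reserves against a PI for tomorrow's load. An interval that misses too often causes shortages, and every unnecessary megawatt of width has to be paid for.

We call $f=(\mu_1,\mu_2)$ a *tube* and write $w_f=\mu_2-\mu_1$. Crossed bounds give an empty interval. The **Prediction Interval Coverage Probability (PICP)** and the **Mean Prediction Interval Width (MPIW)** are

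$$
\mathrm{PICP}(f)=P\big(\mu_1(\boldsymbol x)\le y\le\mu_2(\boldsymbol x)\big),\qquad \mathrm{MPIW}(f)=E\,\big(w_f(\boldsymbol x)\big)_+ . \tag{1}
$$

The **high-quality (HQ)** principle asks for the tube of least MPIW in a class $\mathcal F$, subject to $\mathrm{PICP}\ge1-\alpha$. We denote the optimal value by $\mathrm{OPT}(\alpha)$.

Anand et al. (2026) approach this goal through the Tube loss. At its default setting it equals

$$
\rho_{1-\alpha}\big(\max\{\mu_1-y,\ y-\mu_2\}\big),\qquad \rho_{1-\alpha}(s)=s_+-\alpha s. \tag{2}
$$

We refer only to this setting. The loss is piecewise linear. By the quantile property of the pinball loss $\rho_{1-\alpha}$, its minimizers have nominal coverage in every class that allows the tube to be widened and narrowed, even a misspecified one. Earlier losses aim at the HQ principle directly by evaluating a whole batch of observations, but lack this property.

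Two questions follow. Can a loss keep the coverage property and also guarantee a nearly optimal width? If so, how many responses must it see at once?

Let $M_f(p)$ be the MPIW of $f$ after it has been widened or narrowed to miscoverage $p$, and fix $0<\beta<\alpha$. We construct a loss on $k$ responses whose minimizers $\hat f$ satisfy

$$
\mathrm{PICP}(\hat f)=1-\alpha,\qquad \mathrm{MPIW}(\hat f)\le(1-\varepsilon)M_f(\beta)+\varepsilon M_f(0)\quad\text{for all }f\in\mathcal F, \tag{3}
$$

with an explicit $\varepsilon=\varepsilon_k$, and we prove that no loss on $k$ responses does better. Since $\inf_fM_f(\beta)=\mathrm{OPT}(\beta)$, the constant $\varepsilon$ measures the distance from the HQ principle. For $\beta\ge\alpha/2$ and $\varepsilon\le1/2$, the number of responses that is necessary and sufficient for (3) is

$$
k\asymp\sqrt{\frac{\alpha}{\alpha-\beta}}\;\log\frac1\varepsilon .
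$$

For example, take $\alpha=0.1$ and $\beta=0.08$. The best constant is $0.8$ with one response, $0.2$ with three, and less than $0.001$ with nine. The Tube loss satisfies (3) for no $\varepsilon$.

These statements concern population minimizers when $y$ has a continuous distribution given $\boldsymbol x$. The lower bounds are worst-case over classes closed under widening, and apply to one fixed loss. They do not cover auxiliary parameters, validation-based tuning or a separate calibration step.

Section 2 discusses earlier work. Section 3 gives the construction and the lower bounds. Section 4 works out two examples, and Section 5 lists open problems. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Pointwise Losses

The pinball loss (Koenker and Bassett, 1978; Takeuchi et al., 2006), the interval score (Winkler, 1972), Relaxed Quantile Regression (Pouplin et al., 2024) and the Tube loss use one response at a time. The case $k=1$ of our construction is essentially the interval score, or the $\nu$-support vector objective of Schölkopf et al. (2000). Its width bound is the conditional value-at-risk formula of Rockafellar and Uryasev (2000).

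Brehmer and Gneiting (2021) and Fissler et al. (2021) show that no pointwise loss elicits the shortest interval. Their results are qualitative and concern one response.

### 2.2 Batch Losses and Direct Width Minimization

The losses of Khosravi et al. (2011) and Pearce et al. (2018) combine the width with a penalty on the coverage of a batch. Stutz et al. (2022) differentiate through a batch quantile. None of these is designed to have exactly nominal coverage at its minimizer.

Scott and Nowak (2006) and Le Bars and Humbert (2025) prove volume guarantees for procedures that use the coverage or a quantile of the entire sample. Braun et al. (2025) optimize a related order-statistic objective. These objectives are not averages of a loss on a fixed number of responses.

### 2.3 Losses on Several Observations

Casalaina-Martin et al. (2017) study losses on $k$ observations. Their lower bounds use the fact that the risk is a polynomial of degree $k$ in the distribution, and ours start from the same fact. Deriving lower bounds from the growth of bounded polynomials is the method of Nisan and Szegedy (1994).

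Extremes of independent copies are known to give distortion risk measures (Cherny and Madan, 2009; see Patel and Ruszczyński, 2026, for mini-batches). We use them with signed coefficients. To our knowledge, the resulting losses and their optimality among all losses with exact coverage are new.

## 3 Interval Estimation Using Batch Losses

We first define the losses and the guarantees to be compared. Second, we construct a family of losses with exact coverage. Third, we show that no other loss improves on this family. Finally, we compute the best constants and examine the assumptions.

### 3.1 Exact Losses and Width Guarantees

Fix $\alpha\in(0,1)$ and a direction $r\in(0,1)$, with default $r=1/2$. For $t\in\mathbb R$, define the *widened* tube and the score by

$$
f^t=\big(\mu_1-rt,\ \mu_2+(1-r)t\big),\qquad S_f=\max\Big\{\frac{\mu_1-y}{r},\ \frac{y-\mu_2}{1-r}\Big\}. \tag{4}
$$

The tube $f^t$ has width $w_f+t$ and score $S_f-t$, and it covers $y$ exactly when $S_f\le t$. For $r=1/2$, this is the adjustment used by Romano et al. (2019). Put

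$$
q_f(t)=P(S_f>t),\qquad W_f(t)=\mathrm{MPIW}(f^t),
$$

$$
t_f(p)=\inf\{t:q_f(t)\le p\},\qquad M_f(p)=W_f(t_f(p)).
$$

A *problem* consists of a distribution of $(\boldsymbol x,y)$ and a class $\mathcal F$ that contains $f^t$ for all $f\in\mathcal F$ and $t\in\mathbb R$. We assume that $y$ and all bounds are integrable. Any model with two free intercepts is such a class. The problem is *continuous* if $y$ has no atoms given $\boldsymbol x$. It is *bounded* if $y$ and each tube are bounded.

A *loss of order $k$* is a measurable function, bounded on bounded sets, of $k$ triples $(\mu_1(\boldsymbol x_i),\mu_2(\boldsymbol x_i),y_i)$ and finitely many further widths $w_f(\boldsymbol x_j)$. Its risk $R(f)$ is its expectation over independent draws. This includes losses evaluated on a batch of size $k$.

The loss is *exact* if, for every tube in a bounded continuous problem, $t\mapsto R(f^t)$ attains its minimum and every minimizing tube has PICP $1-\alpha$. The Tube loss (2) is exact and has order one.

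A *rate* is a measurable function $\Phi:[0,\alpha]\to[0,1]$ with $\Phi(0)=0$ and $\Phi(\alpha)=1$. It defines the benchmark

$$
B_\Phi(f)=M_f(\alpha)+\int_{t_f(\alpha)}^\infty\Phi\big(q_f(t)\big)\,dW_f(t). \tag{5}
$$

In words, we widen $f$ from nominal to full coverage, and charge the width added at miscoverage $p$ at the rate $\Phi(p)$. A loss *guarantees* $\Phi$ if, in every bounded continuous problem, each minimizer $\hat f$ of $R$ over $\mathcal F$ satisfies

$$
\mathrm{MPIW}(\hat f)\le B_\Phi(f)\quad\text{for all }f\in\mathcal F.
$$

Two cases will be used. For $\varepsilon\in[0,1]$, let $\Phi_{\beta,\varepsilon}$ equal $\varepsilon$ on $(0,\beta]$ and $1$ on $(\beta,\alpha]$. Since $q_f(t)>p$ exactly when $t<t_f(p)$, its benchmark is the bound in (3). If instead $\Phi$ is continuous and nondecreasing, Fubini's theorem gives

$$
B_\Phi(f)=\int_0^\alpha M_f(p)\,d\Phi(p). \tag{6}
$$

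### 3.2 Polynomial Loss Functions

Call a polynomial $D(p)=\sum_{j=1}^kc_jp^j$ *admissible* if

$$
0\le D<1\text{ on }[0,\alpha),\qquad D(\alpha)=1,\qquad D>1\text{ on }(\alpha,1].
$$

Given scores $S_1,\dots,S_k$ and one further width $w_0$, define

$$
\mathcal L_D=(w_0)_++\sum_{j=1}^kc_j\Big[\big(w_0+\min(S_1,\dots,S_j)_+\big)_+-(w_0)_+\Big]. \tag{7}
$$

This loss has order $k$ and is continuous and piecewise linear in the errors. For $D(p)=(p/\alpha)^k$ and $w_0\ge0$, it is simply

$$
w_0+\alpha^{-k}\min(S_1,\dots,S_k)_+ .
$$

Thus the width is always charged, and a penalty is added only when all $k$ responses are missed.

**Proposition 1.** *Let $D$ be admissible. Consider a problem in which no tube has both $\mathrm{MPIW}=0$ and $\mathrm{PICP}\ge1-\alpha$; this holds in every continuous problem. Then every minimizer $\hat f$ of the risk of $\mathcal L_D$ satisfies*

$$
P(S_{\hat f}>0)\le\alpha\le P(S_{\hat f}\ge0),\qquad \mathrm{MPIW}(\hat f)\le B_D(f)\quad\text{for all }f\in\mathcal F.
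$$

*In particular, $\mathcal L_D$ is exact and guarantees every rate $\Phi$ with $\Phi\ge D$ on $[0,\alpha]$.*

*Proof.* Let $a_f(t)=P(w_f+t\ge0)$, so that $dW_f=a_f\,dt$. The $j$th bracket in (7) equals

$$
\int_0^\infty \mathbf 1\{S_1>t,\dots,S_j>t\}\,\mathbf 1\{w_0+t\ge0\}\,dt.
$$

By independence, for every $t$,

$$
R(f^t)=W_f(t)+\int_t^\infty D\big(q_f(v)\big)a_f(v)\,dv. \tag{8}
$$

The integral is finite because $D(0)=0$ and $E(S_f)_+<\infty$. Hence $t\mapsto R(f^t)$ is locally absolutely continuous, with derivative $\{1-D(q_f(t))\}a_f(t)$ almost everywhere.

Write $t^*=t_f(\alpha)$. By assumption $W_f(t^*)>0$, so $a_f$ is positive near $t^*$ and to its right. The derivative is nonpositive for $t<t^*$, and negative just to the left of $t^*$. For $t\ge t^*$ it is nonnegative, and it is positive wherever $q_f(t)<\alpha$. The minimizers are therefore exactly the $t$ with $q_f(t)\le\alpha\le q_f(t-)$.

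This proves the coverage statement. In a continuous problem the score has no atoms, so the coverage is $1-\alpha$. Finally, $D\ge0$ and (8) give

$$
\mathrm{MPIW}(\hat f)\le R(\hat f)\le R(f^{t^*})=B_D(f).\qquad\blacksquare
$$

### 3.3 A Lower Bound for All Exact Losses

Our main result says that every width guarantee of the form (5) is controlled by a polynomial.

**Proposition 2.** *Let $\Phi$ be a rate and $C\ge1$. Suppose an exact loss of order $k$ has the following property: in every bounded continuous problem, all its minimizers satisfy $\mathrm{MPIW}(\hat f)\le C\,B_\Phi(f)$ for all $f\in\mathcal F$. Then there are an integer $d\ge1$ and a polynomial $D$ of degree at most $k$ such that*

$$
D(0)=0,\qquad D(\alpha)=1,\qquad 0\le D(p)\le\big(C^2\Phi(p)\big)^d\quad(0\le p<\alpha).
$$

The proof is in Appendix A. It uses only classes generated by two tubes. The idea is that exactness fixes the best widening of a suitable family of tubes, so that their minimal risk is a polynomial in the frequency of large errors.

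**Corollary 1.** *(i) Let $\Phi$ be a rate with $\Phi<1$ on $[0,\alpha)$. Some exact loss of order $k$ guarantees $\Phi$ if and only if there is a polynomial $D$ of degree at most $k$ with $D(\alpha)=1$ and $0\le D\le\Phi$ on $[0,\alpha]$. In that case a loss of the form (7) does so.*

*(ii) For every exact loss of finite order, every $\beta\in(0,\alpha)$ and every $C\ge 1$, there is a bounded continuous problem with a minimizer satisfying $\mathrm{MPIW}(\hat f)>C\cdot\mathrm{OPT}(\beta)$.*

*Proof.* Necessity in (i) is Proposition 2 with $C=1$, since $\Phi^d\le\Phi$. For sufficiency, Lemma 2 in Appendix C replaces $D$ by an admissible polynomial lying below it, and Proposition 1 applies.

If (ii) failed, Proposition 2 with $\Phi=\Phi_{\beta,0}$ would give a polynomial that vanishes on $[0,\beta]$ and equals $1$ at $\alpha$. This is impossible. ∎

### 3.4 The Optimal Constants

Let $T_k$ be the Chebyshev polynomial of the first kind. Put $c=1$ for odd $k$ and $c=\cos(\pi/k)$ for even $k$. Define

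$$
E_k(p)=\frac12\Big[1+T_k\Big((1+c)\frac p\beta-c\Big)\Big],\qquad \varepsilon_k=\frac1{E_k(\alpha)},\qquad D_k=\varepsilon_kE_k. \tag{9}
$$

**Proposition 3.** *Let $0<\beta<\alpha$. An exact loss of order $k$ that satisfies (3) in every bounded continuous problem exists if and only if $\varepsilon\ge\varepsilon_k$. The loss $\mathcal L_{D_k}$ attains $\varepsilon_k$. With $\theta=\operatorname{artanh}\sqrt{1-\beta/\alpha}$,*

$$
\cosh^{-2}(k\theta)\le\varepsilon_k\le\cosh^{-2}\big((k-1)\theta\big), \tag{10}
$$

*and the left inequality is an equality for odd $k$.*

*Proof.* We have $T_k(-c)=-1$, so $E_k(0)=0$. Also $0\le E_k\le1$ on $[0,\beta]$, and $E_k$ increases strictly from $E_k(\beta)=1$. Hence $D_k$ is admissible and lies below $\Phi_{\beta,\varepsilon_k}$ on $[0,\alpha]$. Proposition 1 gives sufficiency.

Conversely, we may assume $\varepsilon\in[0,1]$. Proposition 2 gives a polynomial with $D(0)=0$, $D(\alpha)=1$ and $0\le D\le\varepsilon$ on $[0,\beta]$. Lemma 3 in Appendix C then yields $1\le\varepsilon E_k(\alpha)$.

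The argument of $T_k$ in $E_k(\alpha)$ is at most $2\alpha/\beta-1=\cosh2\theta$, with equality for odd $k$. This gives the left side of (10). The right side follows because the optimal constant is nonincreasing in $k$. ∎

The least order that achieves a given $\varepsilon\in(0,1)$ is therefore within $2$ of $\theta^{-1}\operatorname{arcosh}(\varepsilon^{-1/2})$. This is the rate announced in Section 1.

The bound (3) is vacuous when full coverage needs infinite width. The next result covers exponential tails.

**Corollary 2.** *Consider the guarantee that every minimizer has $\mathrm{MPIW}(\hat f)\le a+\kappa b$ whenever $a,b\ge0$ and some $f\in\mathcal F$ satisfies*

$$
M_f(p)\le a+b\log(\alpha/p)\qquad(0<p\le\alpha).
$$

*An exact loss of order $k$ achieves $\kappa=8/k^2$ in all continuous problems. No exact loss of order $k$ achieves $\kappa\le1/(5k^2)$ in all bounded continuous problems.*

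*Proof.* Let $n=\lceil k/2\rceil$ and $s=p/\alpha$, and let $U_{n-1}$ be the Chebyshev polynomial of the second kind. Take

$$
D(p)=s\,\big\{U_{n-1}(\sqrt s)/n\big\}^4,
$$

a polynomial of degree $2n-1\le k$. For $s\in[0,1)$ we have $U_{n-1}(\sqrt s)^2\le\min\{n^2,(1-s)^{-1}\}$. Also $U_{n-1}\ge n$ on $[1,\infty)$, with equality at $1$. So $D$ is admissible and lies below the continuous increasing rate

$$
\Phi(p)=s\min\{1,n^{-4}(1-s)^{-2}\}.
$$

By (6) and integration by parts,

$$
B_\Phi(f)\le a+b\int_0^\alpha\frac{\Phi(p)}p\,dp\le a+\frac{2b}{n^2}\le a+\frac{8b}{k^2}.
$$

For the converse, any bounded tube satisfies the tail condition with $a=M_f(\beta)$ and $b=\{M_f(0)-M_f(\beta)\}/\log(\alpha/\beta)$. So the guarantee implies (3) with $\varepsilon=\kappa/\log(\alpha/\beta)$. Choose $\beta$ so that $\theta=1/k$. Since $\log(\alpha/\beta)\ge1-\beta/\alpha=\tanh^2\theta$, Proposition 3 gives

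$$
\kappa\ge\frac{\tanh^2(1/k)}{\cosh^2 1}\ge\frac{\tanh^21}{k^2\cosh^21}>\frac1{5k^2}.\qquad\blacksquare
$$

### 3.5 Approximate Coverage

For continuous losses of the errors, a tolerance in coverage does not improve the constant.

**Proposition 4.** *Consider a continuous loss of order $k$ that depends on each triple only through the errors $y-\mu_1$ and $y-\mu_2$. Suppose that, for every tube in a bounded continuous problem, $t\mapsto R(f^t)$ attains its minimum and every minimizing tube has miscoverage in $(\beta,\alpha]$. If the loss guarantees $\Phi_{\beta,\varepsilon}$, then $\varepsilon\ge\varepsilon_k$.*

The proof is in Appendix B.

The bound can be avoided by giving up both exactness and continuity. Put $\gamma=(\alpha+\beta)/2$ and consider the order-two loss

$$
(w_0)_++\lambda\,(\mathbf 1\{S_1>0\}-\gamma)(\mathbf 1\{S_2>0\}-\gamma),
$$

which is a version of the penalty of Pearce et al. (2018). Its risk is $\mathrm{MPIW}(f)+\lambda(q_f(0)-\gamma)^2$. In a continuous problem, compare a minimizer with tubes of miscoverage $\gamma$. This shows that its MPIW is at most $\mathrm{OPT}(\beta)$, and that its miscoverage lies in $(\beta,\alpha)$ once $\lambda>4\,\mathrm{OPT}(\beta)/(\alpha-\beta)^2$. However, the penalty has zero gradient almost everywhere, which is the difficulty that motivated the Tube loss.

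### 3.6 Empirical Risk Minimization

Given $n$ independent observations, define the empirical risk by drawing the batch in (7) from the sample with replacement. This is (8) under the empirical distribution, and it can be evaluated by sorting the scores and widths.

Let $\Delta_n$ be the supremum over $\mathcal F$ of the errors in the empirical probabilities of $\{S_f>0\}$ and $\{S_f\ge0\}$. Let $\Gamma_n$ be the supremum of the errors in the empirical MPIW.

**Corollary 3.** *In a continuous problem, let $\hat f_n$ minimize the empirical risk of $\mathcal L_{D_k}$, and fix $f\in\mathcal F$. Suppose that $\Delta_n<\beta$, and that no tube has zero empirical MPIW together with empirical PICP at least $1-\alpha$. Then, almost surely,*

$$
|\mathrm{PICP}(\hat f_n)-(1-\alpha)|\le\Delta_n,
$$

$$
\mathrm{MPIW}(\hat f_n)\le(1-\varepsilon_k)M_f(\beta-\Delta_n)+\varepsilon_kM_f(0)+2\Gamma_n.
$$

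*Proof.* Apply Proposition 1 to the empirical distribution. The first claim follows because population scores have no atoms. The widening of $f$ with population miscoverage $\beta-\Delta_n$ has empirical miscoverage at most $\beta$. The widening with full coverage, when it exists, almost surely covers the sample. Passing between empirical and population widths costs $\Gamma_n$ on each side. ∎

## 4 Examples

The following values are calculated from the formulas above; no simulation is involved. We take $\alpha=0.1$ and $r=1/2$.

### 4.1 Skewed Noise

Let $y$ be standard exponential, and let $\mathcal F$ consist of all constant tubes. The shortest PI is $f=[0,\log10]$, of width about $2.30$.

Write $\bar\mu$ for the midpoint of a tube. Differentiating the Tube risk in $\mu_2$ shows that a minimizer satisfies $P(y>\mu_2)=\alpha P(y>\bar\mu)$. This forces $\mu_2-\bar\mu\ge\log10$, so its width is at least $4.60$.

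For the shortest PI, $M_f(p)=\log10+2\log(\alpha/p)$. Minimizers of the loss in Corollary 2 thus have width at most $\log10+16/k^2$, which is below $2.51$ for $k=9$. No shift parameter has to be tuned.

### 4.2 Heteroscedastic Noise

Let $P(x=1)=0.08$ and $P(x=0)=0.92$. Let $y$ be uniform on $[-50,50]$ when $x=1$, and on $[-1/2,1/2]$ when $x=0$. Let $\mathcal F$ contain all tubes.

The Tube risk separates over the two groups, so its minimizers cover $90\%$ of each. Their MPIW is $0.9(0.92+8)=8.028$.

The constant tube $[-1/2,1/2]$ has $M_f(0.08)\le1$ and $M_f(0)=100$. With $\beta=0.08$, minimizers for $\mathcal L_{D_k}$ therefore have MPIW at most $1+99\varepsilon_k$.

| $k$ | 1 | 2 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|---|
| Optimal constant $\varepsilon_k$ | 0.8 | 0.64 | 0.2 | 0.032 | 0.0047 | 0.00069 |
| Constant for $D=(p/\alpha)^k$ | 0.8 | 0.64 | 0.51 | 0.33 | 0.21 | 0.13 |
| Bound $1+99\varepsilon_k$ | 80.2 | 64.4 | 20.8 | 4.17 | 1.47 | 1.07 |

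*Table 1: Constants for $\alpha=0.1$ and $\beta=0.08$, with the resulting bound on MPIW.*

The gain comes from giving up coverage in the noisy group. This is what the HQ principle prescribes, because its constraint is marginal. It would be unsuitable where conditional coverage is required.

## 5 Future Works

Our upper bounds hold when both intercepts are free, but the classes used in the lower bounds allow only widening. We do not know whether $\varepsilon_k$ remains optimal when the guarantee is demanded only for classes with two free intercepts.

The losses (7) are generally nonconvex, and we make no claim that gradient descent finds their global minimum. The coefficients of $D_k$ also grow quickly, so gradients from a single small batch may be very noisy. It would be useful to determine the optimal constant under a bound on this noise, and to test the losses on neural networks.

## A Proof of Proposition 2

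A width guarantee constrains only the *ordering* of risks. The following lemma turns such order relations into a bounded polynomial.

**Lemma 1.** *Let $J\subset[0,\alpha)$ be an interval of positive length containing $0$, let $\Phi:J\to[0,1]$, and let $C\ge1$. Suppose that, for all $0<2\sigma<m<1$ with $\sigma<1/(3C)$, we are given a polynomial $V_{\sigma,m}(z,p)$ of degree at most $K$ in $z$ and at most $k$ in $p$. Suppose that $g_\sigma(z)=V_{\sigma,m}(z,0)$ is nonconstant and does not depend on $m$. Assume that for $z,z'\in[0,1]$ and $p\in J$:*

- *(a) $g_\sigma(z')\le V_{\sigma,m}(z,p)$ if $z>C(z'+3\sigma)$;*
- *(b) $V_{\sigma,m}(z,p)\le g_\sigma(z')$ if $z'>C(z+\Phi(p)m+3\sigma)$;*
- *(c) $g_\sigma(z')\le V_{\sigma,m}(z,\alpha)$ if $z+m>C(z'+3\sigma)$.*

*Then there are an integer $d\ge1$ and a polynomial $D$ of degree at most $k$ with $D(0)=0$, $D(\alpha)=1$ and $0\le D\le(C^2\Phi)^d$ on $J$.*

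*Proof.* For each $\sigma$, apply one increasing affine map to all the values $V_{\sigma,m}$, so that $g_\sigma(0)=0$ and $\max_{[0,1]}|g_\sigma|=1$. This preserves (a)–(c). Along a sequence $\sigma\to0$, the coefficients of $g_\sigma$ converge to those of a nonzero polynomial $g$ with $g(0)=0$.

Fix $m<1/(4C)$. For small $\sigma$, apply (a) with $z'=0$ and (b) with $z'=1$. They give

$$
0\le V_{\sigma,m}\le1\quad\text{on }\Big[\frac1{8C},\frac1{4C}\Big]\times J.
$$

This rectangle has interior, so the coefficients of $V_{\sigma,m}$ are bounded. Along a further subsequence they converge to those of a polynomial $V_m$, with $V_m(z,0)=g(z)$.

Passing to the limit in (a) with $z'=0$ shows that $V_m\ge0$ on $[0,1]\times J$. In particular, $g\ge0$ on $[0,1]$. Passing to the limit in (b) and (c) at $z=0$, and using the continuity of $g$, gives

$$
0\le V_m(0,p)\le g\big(C\Phi(p)m\big)\quad(p\in J),\qquad V_m(0,\alpha)\ge g(m/C).
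$$

Since $g$ is nonzero, nonnegative on $[0,1]$ and zero at $0$, we have $g(z)=Az^d(1+o(1))$ as $z\downarrow0$, for some $A>0$ and $d\ge1$. For small $m$ we may therefore define

$$
\tilde D_m(p)=\frac{V_m(0,p)}{V_m(0,\alpha)}.
$$

It satisfies $\tilde D_m(0)=0$ and $\tilde D_m(\alpha)=1$. Uniformly on $J$, as $m\to0$,

$$
0\le \tilde D_m(p)\le\frac{g(C\Phi(p)m)}{g(m/C)}\le(1+o(1))\big(C^2\Phi(p)\big)^d.
$$

The coefficients of $\tilde D_m$ are thus bounded, and any subsequential limit is the required $D$. ∎

We now construct the polynomials from the loss. Write $v(f)=\min_tR(f^t)$.

**Comparing two tubes.** Let $\mathcal F$ consist of the widenings of two tubes $f$ and $f'$. If $v(f)\le v(f')$, then a best widening of $f$ minimizes the risk over $\mathcal F$, so its MPIW is at most $CB_\Phi(f')$. Equivalently,

$$
\text{a best widening of }f\text{ has MPIW}>CB_\Phi(f')\quad\Longrightarrow\quad v(f)>v(f'). \tag{11}
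$$

**The test tubes.** Let $y=(1-r)\sigma U$, where $U$ is uniform on $[0,1]$. The input is independent of $y$ and consists of two independent labels, one for each tube. A label $(s,w)$ with $s\ge-\sigma$ and $w\ge\sigma$ specifies the bounds

$$
\mu_2=-(1-r)s,\qquad\mu_1=\mu_2-w.
$$

Since $s+\sigma U\ge-w$, the second term attains the maximum in (4), and the score is $s+\sigma U$. All labels below take finitely many values, so the problems are bounded and continuous. The risk of a tube depends only on $\sigma$ and the law of its own label.

Let $w$ be independent of $s$, equal to $\sigma+1$ with probability $z$ and to $\sigma$ otherwise. Then $W_f(t)=\sigma+z+t$ for $t\ge0$. We use two families, with $0\le p<\alpha$ and $0<e<1-\alpha$.

| Tube | Values of $s$ | Probabilities |
|---|---|---|
| $F(z,p)$ | $-\sigma,\ 0,\ m$ | $1-\alpha,\ \alpha-p,\ p$ |
| $G(z,e)$ | $-\sigma,\ m-\sigma,\ m$ | $1-\alpha-e,\ e,\ \alpha$ |

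For $F(z,p)$, the only widening with miscoverage $\alpha$ is $t=0$, because the score has positive density on both sides of $0$. For $G(z,e)$, it is $t=m$. By exactness these are the best widenings, and their MPIWs are $\sigma+z$ and $\sigma+z+m$.

The miscoverage of $F(z,p)^t$ equals $p$ for $t\in[\sigma,m]$ and $0$ for $t\ge m+\sigma$. Hence

$$
B_\Phi(F(z,p))\le z+\Phi(p)m+3\sigma. \tag{12}
$$

**The polynomial.** Put $V_{\sigma,m}(z,p)=R(F(z,p))=v(F(z,p))$. The law of each triple is affine in $z$ and affine in $p$. The law of each further width is affine in $z$ and does not involve $p$. If there are $N$ further widths, $V_{\sigma,m}$ is therefore a polynomial of degree at most $k+N$ in $z$ and at most $k$ in $p$. At $p=0$ it does not involve $m$.

Apply (11) and (12) to $F(z,p)$ and $F(z',0)$, in both orders. This gives (a) and (b) with strict inequalities, for $J=[0,\alpha)$. In particular $g_\sigma(0)<g_\sigma(1)$, so $g_\sigma$ is nonconstant.

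If $z+m>C(z'+3\sigma)$, the same argument applied to $G(z,e)$ and $F(z',0)$ gives

$$
g_\sigma(z')<v(G(z,e))\le R(G(z,e)).
$$

The right side is a polynomial in $e$. At $e=0$, the law of the label is that of $F(z,p)$ with $p=\alpha$. So the right side tends to $V_{\sigma,m}(z,\alpha)$ as $e\downarrow0$, which proves (c). Lemma 1 completes the proof. ∎

For $r=1/2$, the risk of the Tube loss (2) depends only on the law of the score. It gives $F(0,0)$ and $F(1,0)$ the same risk, although the benchmark of the first is at most $3\sigma$ and the MPIW of the second exceeds $1$. Hence it guarantees no rate, even up to a constant factor.

## B Proof of Proposition 4

Take $C=1$, $J=[0,\beta]$ and $\Phi=\Phi_{\beta,\varepsilon}$. The implication (11) does not use exactness, so it still holds.

For $0<\tau\le\sigma$, let $y=(1-r)\tau U$. Define a tube $H_\tau(z,p)$ from a label as in Appendix A. Use the same law of $w$, but let $s=m$ with probability $p$ and $s=0$ otherwise. Its score is $s+\tau U$.

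Let $V_{\sigma,m}(z,p)$ be the risk of this tube when $\tau=0$. It is a polynomial of the required degrees, and $g_\sigma(z)=V_{\sigma,m}(z,0)$ does not involve $m$.

Suppose $p\le\beta$. Every widening with miscoverage in $(\beta,\alpha]$ has $t\in[0,\tau]$. A best widening therefore has MPIW at least $\sigma+z$, and continuity of the loss gives

$$
v(H_\tau(z,p))\to V_{\sigma,m}(z,p)\qquad(\tau\to0).
$$

Moreover, $B_\Phi(H_\tau(z,p))\le z+\Phi(p)m+2\sigma$. Applying (11) and letting $\tau\to0$ proves (a) and (b).

Suppose $p>\alpha$. A best widening then has $t\ge m$, and so has MPIW at least $z+m$. Apply (11), bound $v(H_\tau(z,p))$ by $R(H_\tau(z,p))$, let $\tau\to0$, and then let $p\downarrow\alpha$. This proves (c).

It remains to show that $g_\sigma$ is nonconstant. The errors of $H_\sigma$ and $H_{\sigma/n}$ can be realized in a single problem. To do this, take $y=(1-r)\sigma U/n$, and add to the label $s$ of the first tube an independent variable uniform on $\{0,\sigma/n,\dots,(n-1)\sigma/n\}$. The loss depends only on errors and widths, so the risks are unchanged. Since $\sigma<1/3$, implication (11) gives

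$$
v(H_{\sigma/n}(0,0))<v(H_\sigma(\tfrac13,0))<v(H_\sigma(\tfrac23,0))<v(H_{\sigma/n}(1,0)).
$$

Letting $n\to\infty$ yields $g_\sigma(0)<g_\sigma(1)$.

Lemma 1 now gives a polynomial of degree at most $k$ with $D(0)=0$, $D(\alpha)=1$ and $0\le D\le\varepsilon$ on $[0,\beta]$. By Lemma 3, $\varepsilon\ge\varepsilon_k$. ∎

## C Two Lemmas on Polynomials

**Lemma 2.** *Suppose $D(0)=0$, $D(\alpha)=1$ and $0\le D<1$ on $[0,\alpha)$. Then there is an admissible polynomial $\tilde D$ of the same degree with $\tilde D\le D$ on $[0,\alpha]$.*

*Proof.* Let $\omega_j$ be the complex roots of $D$, with multiplicity, and put $\zeta_j=1/(\alpha-\omega_j)$. Then

$$
D(p)=\prod_j\{1-(\alpha-p)\zeta_j\}.
$$

Define $\tilde D$ by replacing each $\zeta_j$ with $\max\{\operatorname{Re}\zeta_j,1/\alpha\}$. For $p\in[0,\alpha]$, taking the real part does not increase the modulus of a factor. Neither does raising a real value to $1/\alpha$. Hence $|\tilde D|\le D$ on $[0,\alpha]$, and in particular $\tilde D(0)=0$.

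The roots of $\tilde D$ in $(0,\alpha)$ come either from conjugate pairs or from roots of $D$ in $(0,\alpha)$. The latter have even multiplicity because $D\ge0$ there. Since $\tilde D(\alpha)=1$, it follows that $\tilde D\ge0$ on $[0,\alpha]$. For $p>\alpha$, every factor exceeds $1$. ∎

The next lemma is a variant of the classical extremal property of $T_k$ (Rivlin, 1974), with a zero prescribed at the origin.

**Lemma 3.** *If $D$ has degree at most $k$, $D(0)=0$ and $0\le D\le\varepsilon$ on $[0,\beta]$, then $D(\alpha)\le\varepsilon E_k(\alpha)$.*

*Proof.* Define $\beta=p_0>\dots>p_{k-1}\ge0$ by

$$
(1+c)\,p_j/\beta-c=\cos(j\pi/k).
$$

Then $E_k(p_j)$ equals $1$ for even $j$ and $0$ for odd $j$. The polynomial

$$
Q(p)=\frac{\varepsilon E_k(p)-D(p)}{p}
$$

has degree at most $k-1$, and $(-1)^jQ(p_j)\ge0$ whenever $p_j>0$.

The only remaining case is $j=k-1$ with $k$ even, where $p_j=0$. There $E_k'(0)=0$ and $D'(0)\ge0$, so $Q(0)\le0$ and the same inequality holds.

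At $\alpha>p_0$, the $j$th Lagrange basis polynomial for these nodes has sign $(-1)^j$. Lagrange interpolation therefore gives $Q(\alpha)\ge0$. ∎
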